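# Two Steps from the Goal: Multi-Robot Routing on Grids Has No Dimension-Free Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $k$-dimensional grid with a labeled robot on every vertex, and let $d_g$ be the largest distance between a robot and its goal. For each fixed $k\ge2$, makespan $O(d_g)$ is known to be achievable. We ask whether the hidden constant can be independent of $k$, and show that it cannot. In fact, no function of $d_g$ alone bounds the makespan: the $k$-dimensional hypercube has instances with $d_g=2$ that need $(2-o(1))\log_2\log_2k$ steps. Moreover, for every $d\ge2$, every grid with all sides at least $2d$ has an instance with $d_g=d$ that needs $\Omega(d\log\log k)$ steps. In the other direction, for fixed $d_g$ and large $k$, makespan $2^{O(\sqrt{\log k})}=k^{o(1)}$ always suffices. We leave a gap between these bounds, but determine when extra room removes the dependence on $k$. If the only constraint on simultaneous moves is that a vertex holds at most $q$ robots, then for fixed $d\ge2$ the worst-case makespan over instances with $d_g\le d$ stays bounded as $k\to\infty$ if and only if $q\ge k^{\Omega(1)}$.

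## 1 Introduction

We examine how the dimension of a fully occupied grid affects the time needed to rearrange labeled robots that are already close to their goals. The largest start-to-goal distance $d_g$ is a lower bound on the makespan, and the ratio of the two is called the *stretch*. Yu's PartitionAndFlow algorithm (PaF) [1] attains constant stretch in each fixed dimension $k$. Its analysis moves batches of $d_g^k$ robots through cells of volume $(15d_g)^k$, so the constant it yields is at least exponential in $k$.

This dependence could be an artifact of the method. Each added dimension gives a robot more ways around a crowded vertex, and $d_g=1$ needs only $O(1)$ steps whatever the dimension. We therefore ask: *if every robot is within distance $d$ of its goal, can all robots arrive in a time that depends only on $d$?* The answer is no, already for $d=2$. Our results are as follows.

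- The $k$-dimensional hypercube has an instance with $d_g=2$ and minimum makespan at least $(2-o(1))\log_2\log_2k$ (Theorem 1).
- The loss is multiplicative. For every $d\ge2$, every $k$-dimensional grid with all sides at least $2d$ has an instance with $d_g=d$ and minimum makespan at least $(\frac18-o(1))\,d\log_2\log_2k$ (Theorem 3). The $o(1)$ term depends only on $k$. This rules out every guarantee of the form $Cd_g+f(k)$ with $C$ an absolute constant.
- For large $k$ and $d_g\le\sqrt{\log_2k}$, every instance can be solved with makespan $2^{O(\sqrt{d_g\log k})}=k^{o(1)}$ (Theorem 5).
- Suppose that a vertex may hold $q$ robots and that edges are unconstrained. For fixed $d\ge2$, instances with $d_g\le d$ have bounded makespan as $k\to\infty$ exactly when $q\ge k^{\Omega(1)}$ (Theorem 6).

These results have no bearing on robots in two or three dimensions. They concern the other reading of the problem, as offline packet routing on meshes and hypercubes. There they show that local traffic cannot always be delivered in bounded time with constant, or even polylogarithmic, storage per node.

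**Related work.** Demaine et al. [2] obtained constant stretch on planar grids, and Yu [1] obtained it in every fixed dimension. Routing time proportional to distance on planar meshes with queues goes back to Rajasekaran and Tsantilas [3]. For unrestricted permutations, makespan bounds are known for routing by matchings [4], for grids [5], and for synchronous pebble motion on other graphs [6]. Large stretch is known to be forced by narrow domains [7], connectivity constraints [8], and tightly packed discs [2]. We know of no published unbounded lower bound on stretch for obstacle-free grids with only collision constraints.

The closest results concern monotone paths in the hypercube. Lehman and Ron [9] connect matched subsets of two levels by vertex-disjoint paths when the matching may be changed; see also [10]. Briët et al. [11] show that keeping the matching can force large congestion on such paths. Monotone paths are shortest paths, whereas a makespan lower bound must also exclude detours.

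We borrow several ideas. A single level of our first construction is the Hamming code strategy for Ebert's hat puzzle [12]. Our upper bound uses random intermediate destinations, as in Valiant and Brebner [13], and the reordering of commuting steps, as in [9]. The rounding is that of Beck and Fiala [14], and the use of cells and matching decompositions follows [1, 2].

**Organization.** Section 2 defines the models. Section 3 proves the lower bound for $d_g=2$, and Section 4 treats arbitrary distances. Section 5 gives the upper bounds, and Section 6 discusses what remains open.

## 2 Preliminaries

Throughout, $G=(V,E)$ has vertex set $\prod_{i=1}^k\{0,\dots,m_i-1\}$, with edges between points at $\ell_1$ distance one. Unless stated otherwise, all $m_i\ge2$. The *hypercube* is the case in which all $m_i=2$. We write $e_i$ for the $i$-th unit vector. Logarithms are to base two.

An *instance* $p$ is a permutation $\pi$ of $V$: the robot starting at $x$ must end at $\pi(x)$. Its *distance gap* is
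$$d_g(p)=\max_{x\in V}\|\pi(x)-x\|_1 .$$
In one step, each robot waits or crosses one edge. In the *standard model* of [1], no two robots may occupy the same vertex or swap along an edge. A step therefore rotates robots along vertex-disjoint cycles. The minimum number of steps is the *minimum makespan* $T(p)$.

In the *$q$-relaxed model*, instances are the same, but the only constraint is that at most $q$ robots occupy a vertex at any time. Swaps are allowed. We denote the minimum makespan in this model by $T_q(p)$. For all $q\ge1$,
$$d_g(p)\le T_q(p)\le T(p).$$
We prove the lower bounds for $T_q$, so they also hold for $T$.

We use two known facts.

- **(F1)** Every permutation of a fully occupied $3\times2$ grid can be carried out in $O(1)$ steps of the standard model [1, 15].
- **(F2)** The edges of a $K$-regular bipartite multigraph can be partitioned into $K$ perfect matchings (König's theorem).

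## 3 Unbounded Makespan at Distance Gap Two

This section proves the following.

**Theorem 1.** *Let $q,L\ge1$ be integers and let $r=\lceil\log(4qL^2)\rceil$. If $\log k\ge2^Lr$, then the $k$-dimensional hypercube has an instance $p$ with $d_g(p)=2$ and $T_q(p)\ge2L+2$. In particular, it has an instance with $d_g(p)=2$ and $T(p)\ge(2-o(1))\log\log k$.*

### 3.1 The Idea

Group the coordinates into pairs, and compute the Hamming syndrome of the parities of the pairs. At almost every vertex the syndrome is nonzero and names one pair. Ask the robot there to flip both coordinates of that pair. Either shortest route passes through a vertex of syndrome zero. Such vertices are rare, so few robots can take a shortest route.

This obstacle has a cheap detour. A robot flips a coordinate of another pair, flips its own pair, and then undoes the first flip. To force many detours, we nest the construction in a tree. The detours at different levels will use disjoint sets of coordinates, so their costs add.

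### 3.2 The Construction

Put $r_j=2^{j-1}r$ for $1\le j\le L$. Build a rooted tree of depth $L$ in which each node $u$ of depth $j-1$ has one child $ua$ for each nonzero $a\in\mathbb F_2^{r_j}$. The number of nodes of depth $j$ is at most
$$2^{r_1+\dots+r_j}=2^{(2^j-1)r}. \tag{1}$$
Assign two coordinates of the hypercube to each leaf, using no coordinate twice. This is possible because $2\cdot2^{(2^L-1)r}\le k$. A coordinate is *below* $u$ if it is assigned to a leaf in the subtree of $u$.

For a vertex $x$, let $y_u(x)\in\mathbb F_2$ be the sum of the coordinates of $x$ below $u$. The *syndrome* of an internal node $u$ is
$$\sigma_u(x)=\sum_a y_{ua}(x)\,a .$$
Call $x$ *critical* if $\sigma_u(x)=0$ for some internal node $u$.

If $x$ is not critical, its syndromes determine a path $u_0,\dots,u_L$ from the root to a leaf: $u_j$ is the child of $u_{j-1}$ with label $\sigma_{u_{j-1}}(x)$. Let $\pi(x)$ be obtained by flipping both coordinates of $u_L$. For critical $x$, let $\pi(x)=x$. Flipping both coordinates of a leaf changes no $y_u$, and hence no syndrome. Thus $\pi$ is an involution, and defines an instance $p$.

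**Lemma 2.** *Every walk from $x$ to $\pi(x)$ that contains no critical vertex has at least $2L+2$ edges.*

*Proof.* Let $u_0,\dots,u_L$ be the path determined by $x$. For $1\le j\le L$, let $I_j$ be the set of coordinates below $u_{j-1}$ but not below $u_j$. We claim that the walk flips a coordinate in each $I_j$.

Suppose that it flips none in $I_j$, and write $u_j=u_{j-1}a$. The walk must flip some coordinate below $u_j$, because the coordinates of $u_L$ are there. Before the first such flip, no coordinate below $u_{j-1}$ has changed, so the syndrome of $u_{j-1}$ is still $a$. That flip changes it to $a+a=0$. The walk then contains a critical vertex, a contradiction.

The vertices $x$ and $\pi(x)$ agree on $I_j$, so the walk makes at least two flips in $I_j$. The sets $I_j$ are disjoint and exclude the two coordinates of $u_L$, which must also be flipped. ∎

*Proof of Theorem 1.* Choose $x$ uniformly at random. For a node $u$ of depth $j-1$, the bits $y_{ua}(x)$ are independent and uniform, so $\sigma_u(x)$ is uniform on $\mathbb F_2^{r_j}$. By (1), the fraction $\varepsilon$ of critical vertices satisfies
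$$\varepsilon\le\sum_{j=1}^L2^{(2^{j-1}-1)r}\,2^{-2^{j-1}r}=L2^{-r}\le\frac1{4qL}.$$
In particular, noncritical vertices exist and $d_g(p)=2$.

Suppose that a $q$-relaxed plan has at most $2L+1$ steps. A robot with a noncritical start also has a noncritical goal. By Lemma 2, it occupies a critical vertex at one of the times $1,\dots,2L$. At each time, at most $q\varepsilon|V|$ robots occupy critical vertices. Hence $1-\varepsilon\le2Lq\varepsilon$, and so $1\le3Lq\varepsilon\le3/4$, a contradiction.

For the last assertion, take $q=1$ and the largest admissible $L$, which is $(1-o(1))\log\log k$. ∎

## 4 From Distance Two to Arbitrary Distances

Theorem 1 leaves open the possibility that dimension costs only an additive term. Parity cannot exclude this, because a single step changes a syndrome completely. We now use syndromes that change slowly, so that each detour has length proportional to $d$.

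**Theorem 3.** *Let $q,L\ge1$ and $d\ge2$ be integers and let $r=\lceil\log(64qL^2)\rceil$. If $\log k\ge4^Lr$, then every $k$-dimensional grid with all $m_i\ge2d$ has an instance $p$ with $d_g(p)=d$ and*
$$T_q(p)\ge(1+L/4)\,d .$$
*In particular, each such grid has an instance with $d_g(p)=d$ and $T(p)\ge(\frac18-o(1))\,d\log\log k$, where the $o(1)$ term depends only on $k$.*

Put $n_j=3\cdot4^{j-1}r$. Build a tree of depth $L$ in which each node $u$ of depth $j-1$ has one child $ua$ for each $a\in\{-1,+1\}^{n_j}$. There are $2^{(4^j-1)r}$ nodes of depth $j$, so we can assign a distinct coordinate to each leaf. Let $y_u(x)$ now be the integer sum of the coordinates of $x$ below $u$.

Each node $u$ of depth $j-1$ receives an offset $\beta_u\in\mathbb Z_{2d}^{n_j}$, to be chosen later. Define
$$\sigma_u(x)=\beta_u+\sum_a y_{ua}(x)\,a \pmod{2d}.$$
One step in $G$ changes each entry of $\sigma_u$ by $0$ or $\pm1$.

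The *pointer* of $u$ at $x$ is the sign vector whose $i$-th entry is $+1$ if $\sigma_u(x)_i\in\{0,\dots,d-1\}$, and $-1$ otherwise. Following pointers from the root leads to a leaf. Let $\ell(x)$ be its coordinate, and set
$$f(x)=x+d\,e_{\ell(x)}.$$
Let $X$ be the set of $x\in V$ with $f(x)\in V$.

The map $f$ is injective on $X$. Indeed, passing from $x$ to $f(x)$ adds $d$ modulo $2d$ to every syndrome entry on the pointer path of $x$, and so negates every pointer on that path. Following the *negated* pointers at $f(x)$ therefore recovers $\ell(x)$, and hence $x$.

Next put $h=\lfloor d/2\rfloor$ and $g=\lceil d/8\rceil\le h$, and define
$$J=\{h-2(g-1),\ \dots,\ 2d-1-h+2(g-1)\}\subseteq\mathbb Z_{2d}.$$
We have $|J|\le d+1+4(g-1)$. For $2\le d\le8$ this is $d+1\le3d/2$. For $d\ge9$ it is at most $(3d+1)/2\le14d/9$. In both cases,
$$\left(\frac{|J|}{2d}\right)^3\le\left(\frac79\right)^3<\frac12. \tag{2}$$
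Call $x$ *critical* if, for some internal node $u$, all entries of $\sigma_u(x)$ lie in $J$. Let $S$ be the set of critical vertices.

**Lemma 4.** *Let $x\in X$. A robot that travels from $x$ to $f(x)$ in $T<d+2gL$ steps is in $S$ at $g$ or more of the times $1,\dots,T$.*

*Proof.* Let $x_0,\dots,x_T$ be its trajectory, and let $u_0,\dots,u_L$ be the pointer path of $x$. Let $I_j$ be the set of coordinates below $u_{j-1}$ but not below $u_j$. At least $d$ steps use the coordinate $\ell(x)$, which lies in no $I_j$. Hence, for some $j$, fewer than $2g$ steps use coordinates in $I_j$. Write $u=u_{j-1}$ and $u_j=ua$.

The start and goal agree on $I_j$, so any displacement in these coordinates must later be undone. Consequently, at every time $t$,
$$\sum_{b\ne a}|y_{ub}(x_t)-y_{ub}(x)|\le g-1. \tag{3}$$
The integer $y_{ua}(x_t)-y_{ua}(x)$ goes from $0$ to $d$ and changes by at most one per step. It therefore equals $h$ at some time $t^*\ge h$.

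By the definition of the pointer $a$, adding $ha$ to $\sigma_u(x)$ raises the entries in $\{0,\dots,d-1\}$ by $h$ and lowers the others by $h$. All resulting entries lie in $\{h,\dots,2d-1-h\}$. By (3), each entry of $\sigma_u(x_{t^*})$ is within $g-1$ of this interval.

It follows that, for $0\le i\le g-1$, each entry of $\sigma_u(x_{t^*-i})$ is within $2(g-1)$ of the interval, and so lies in $J$. These $g$ times are positive because $t^*\ge h\ge g$. ∎

*Proof of Theorem 3.* Choose the offsets independently and uniformly at random. For each fixed $x$, the syndromes $\sigma_u(x)$ are then independent and uniform. By (2),
$$\mathbb E|S|\le|V|\sum_{j=1}^L2^{(4^{j-1}-1)r}\,2^{-n_j/3}=L2^{-r}|V|\le\frac{|V|}{64qL}.$$
For each fixed $x$, the coordinate $\ell(x)$ is uniform over the leaf coordinates. For each coordinate $\ell$, at least half of the vertices satisfy $x+de_\ell\in V$, since $m_\ell\ge2d$. Thus $\mathbb E|X|\ge|V|/2$. As $1/2>20/64$, we can fix offsets for which
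$$|X|>20qL\,|S|. \tag{4}$$

The map $f$ is injective and increases the coordinate sum. The arcs $x\to f(x)$, for $x\in X$, therefore form disjoint directed paths. Taking alternate arcs gives a matching $M$ with $|M|\ge|X|/2>0$. Let $p$ exchange the two ends of each arc of $M$ and fix all other vertices. Then $d_g(p)=d$.

Suppose that a $q$-relaxed plan has $T<(1+L/4)d$ steps. Since $d\le8g$, we have $T<d+2gL\le10gL$. Apply Lemma 4 to the robots starting at the tails of the arcs of $M$, and count their visits to $S$:
$$g|X|/2\le g|M|\le qT|S|\le10qgL\,|S| .$$
This contradicts (4).

For the last assertion, take $q=1$ and the largest admissible $L$, which is $(\frac12-o(1))\log\log k$. ∎

## 5 Subpolynomial Makespan for Nearby Goals

We now prove two results in the other direction.

**Theorem 5.** *There are absolute constants $c$ and $k_0$ with the following property. If $k\ge k_0$ and $1\le d\le\sqrt{\log k}$, then every instance $p$ with $d_g(p)\le d$ on a $k$-dimensional grid has*
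$$T(p)\le2^{c\sqrt{d\log k}}.$$

**Theorem 6.** *Fix $d\ge2$ and a sequence of positive integers $q(k)$. Let $W(k)$ be the supremum of $T_{q(k)}(p)$ over all instances with $d_g(p)\le d$ on $k$-dimensional grids. Then*
$$\limsup_{k\to\infty}W(k)<\infty\quad\Longleftrightarrow\quad\liminf_{k\to\infty}\frac{\log q(k)}{\log k}>0 .$$

We first find short paths of low congestion, and then convert them into rotations. Given an integer $d\ge1$ and a real parameter $\lambda\ge2$, put
$$n=\lceil\log_\lambda(2k+1)\rceil,\qquad D=d\,2^{n+1},\qquad C=2^{n+4}\bigl(4\lambda(n+1)\bigr)^{d-1}. \tag{5}$$
Note that $2D\le C/2$.

### 5.1 Short Paths of Low Congestion

Suppose that many robots want to take their first step to the same vertex. We send each of them by way of the starting point of a random one among them. Because steps commute, both parts of the new route can be written to begin with the random direction. This spreads the first steps over more directions. There are only $2k$ directions, so the process ends after few rounds.

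It is convenient to work first without a boundary. Let $\Gamma$ be a finite abelian group, and let $\Sigma=-\Sigma$ be a subset containing $0$ with $|\Sigma|\le2k+1$.

A *request of length $j$* is a tuple $(x;s_1,\dots,s_j)\in\Gamma\times\Sigma^j$. Its source is $x$ and its target is $x+\sum_is_i$. A *demand* assigns nonnegative weights to the requests of one length, with total weight at most one at each source and at most one at each target.

A *routing* assigns to each request of positive weight a random walk from its source to its target, with steps in $\Sigma$. The *load* of a vertex is the sum, over requests, of the weight times the expected number of visits to that vertex.

**Lemma 7 (Spreading).** *Every demand of length $d$ has a routing in which all walks have fewer than $D$ steps and all loads are at most $C/2$.*

*Proof.* For a demand, let $w(x,s)$ be the total weight of the requests with source $x$ and first step $s$. Call the demand *$t$-spread* if $w(x,s)\le\lambda^{-t}$ for all $x,s$. Every demand is $0$-spread.

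We establish simultaneous bounds $A(j,t)$ on walk length and $B(j,t)$ on load, for all $t$-spread demands of length $j$ with $0\le t\le n$. We use induction on $j$ and, for each $j$, downward induction on $t$. Write $A_j=A(j,0)$ and $B_j=B(j,0)$. Direct routing gives $A_1=1$ and $B_1=2$.

Let $j\ge2$. The weight of the requests whose first step leads to $z$ is
$$\rho(z)=\sum_{\tau\in\Sigma}w(z+\tau,-\tau).$$
Call $z$ *heavy* if $\rho(z)>\lambda$, and *light* otherwise. If $t=n$, then $\rho(z)\le(2k+1)\lambda^{-n}\le1$, so every vertex is light. Consider a request $(x;s_1,\dots,s_j)$ with target $y$, and put $z=x+s_1$.

*Light case.* Take the step to $z$, leaving the request $(z;s_2,\dots,s_j)$. After division of their weights by $\lambda$, these remaining requests form a demand of length $j-1$. The light requests can thus be routed with length at most $1+A_{j-1}$ and load at most $1+\lambda B_{j-1}\le2\lambda B_{j-1}$.

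*Heavy case.* Choose $\tau\in\Sigma$ with probability
$$\frac{w(z+\tau,-\tau)}{\rho(z)}\le\lambda^{-t-1}, \tag{6}$$
and put $x'=z+\tau$. Form the two requests
$$(x;\ \tau,s_1)\qquad\text{and}\qquad(y;\ \tau,-s_j,\dots,-s_2).$$
They have lengths $2$ and $j$, and both have target $x'$. Give each the original weight times the probability of $\tau$. Summing over the heavy requests and over $\tau$ gives two weighted families.

Both families are $(t+1)$-spread demands. In each, the weight at a source is at most one, by the original constraint on sources or on targets, respectively. By (6), at most $\lambda^{-t-1}$ of this weight has any given first step. Finally, the weight at a target $x'$ is
$$\sum_{\substack{z\text{ heavy}\\ z-x'\in\Sigma}}\rho(z)\,\frac{w(x',z-x')}{\rho(z)}\le\sum_{s\in\Sigma}w(x',s)\le1 .$$
Route the two families by induction. To route the original request, follow the first walk from $x$ to $x'$, and then the reverse of the second walk from $x'$ to $y$.

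We may therefore take $A(j,n)=1+A_{j-1}$ and $B(j,n)=2\lambda B_{j-1}$, and, for $t<n$,
$$A(j,t)=A(2,t+1)+A(j,t+1),$$
$$B(j,t)=2\lambda B_{j-1}+B(2,t+1)+B(j,t+1).$$
The first recurrence also covers the light requests, because $A(j,t)\ge A(j,n)$.

For $j=2$, these give $A(2,t)=2^{n-t+1}$ and $B(2,t)=4\lambda(2^{n-t+1}-1)$. Unrolling the recurrences for general $j$ gives
$$A_j\le A_{j-1}+2^{n+1},\qquad B_j\le2\lambda(n+1)B_{j-1}+\lambda2^{n+3}.$$
By induction, $A_j<j2^{n+1}$ and $B_j\le2^{n+3}(4\lambda(n+1))^{j-1}$. Take $j=d$. ∎

**Lemma 8 (Path Selection).** *Let $\pi$ be a permutation with distance gap at most $d$ on a $k$-dimensional grid, where sides of size one are allowed. There are simple paths from $x$ to $\pi(x)$, one for each vertex $x$, such that each path has at most $D$ vertices and each vertex lies on at most $C$ paths.*

*Proof.* Take $\Gamma=\prod_i\mathbb Z_{2m_i}$ and $\Sigma=\{0,\pm e_1,\dots,\pm e_k\}$. The reflections $x_i\mapsto2m_i-1-x_i$ generate a group of $2^k$ graph automorphisms. Every point of $\Gamma$ is uniquely of the form $\gamma x$, with $\gamma$ in this group and $x\in V$. The folding map $\gamma x\mapsto x$ sends adjacent points to adjacent or equal points.

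The permutation $\gamma x\mapsto\gamma\pi(x)$ moves each point a distance of at most $d$. Express each of these displacements as a request of length $d$ and weight one, padding with zero steps, and apply Lemma 7.

For each $x\in V$, choose $\gamma$ uniformly and sample the walk assigned to $\gamma x$. Fold this walk and shorten it to a simple path. The result joins $x$ to $\pi(x)$ and has at most $D$ vertices. The expected number of these paths through a vertex $v$ is at most the average load of its $2^k$ preimages, and hence at most $C/2$.

It remains to round the path probabilities, which we do as in [14]. Call a path *fractional* if its probability is strictly between zero and one. Call a vertex *active* if it lies on more than $2D$ fractional paths.

Suppose that there are $F>0$ fractional paths. At most $F/2$ robots have a fractional path, since each such robot has at least two. Fewer than $F/2$ vertices are active. Hence there is a nonzero change of the $F$ fractional probabilities that preserves the total for each robot and the load of each active vertex. Move in this direction until some probability reaches zero or one, and repeat.

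At the end, each robot has one path. The load of a vertex is unchanged while the vertex is active, and increases by at most $2D$ afterwards. The final load is at most $C/2+2D\le C$. ∎

*Proof of Theorem 6.* Suppose that the lower limit is zero. For every fixed $L$, the hypothesis of Theorem 1 then holds for infinitely many $k$. Hence $\limsup W(k)=\infty$.

Otherwise, there is an $\varepsilon>0$ such that $q(k)\ge k^\varepsilon$ for all large $k$. Take $\lambda=k^{\varepsilon/d}$ in (5). Then $n$ and $D$ are bounded in terms of $d$ and $\varepsilon$, and
$$C=O_{d,\varepsilon}\bigl(k^{\varepsilon(d-1)/d}\bigr)\le q(k)$$
for large $k$. Let all robots follow their paths from Lemma 8 simultaneously, and then wait at their goals. No vertex ever holds more than $C$ robots, so $W(k)\le D$. ∎

### 5.2 From Paths to Rotations

In the standard model, a small box of vertices will play the role of one vertex of capacity $C$. Let $3\le b\le k$. Partition each of the first $b$ axes into intervals of two or three points, and each remaining axis into single points. The products of these intervals are *cells*. Each has at least $2^b$ and at most $K=3^b$ vertices.

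The cells form a *skeleton grid*, in which the distance between two cells is at most the distance between any vertex of one and any vertex of the other. Call a permutation of $V$ *local* if it sends each vertex to its own cell or to an adjacent cell.

Any permutation of $V$ can be split into $K$ *rounds* as follows. Take two copies of the set of cells, and draw an edge for each robot from its start cell to its goal cell. Add $K-|Q|$ dummy edges between the two copies of each cell $Q$. By (F2), the resulting multigraph splits into $K$ perfect matchings.

Each matching is a permutation $\varphi$ of the cells, with one *designated* robot in each cell $Q$ for which $\varphi(Q)\ne Q$. To *execute* the round is to move each designated robot from $Q$ to $\varphi(Q)$, with every other robot finishing the round in the cell where it began it. After all rounds, every robot is in its goal cell.

**Lemma 9 (Local Permutations).** *Every local permutation can be carried out in $O(K^3)$ steps of the standard model, with an absolute implied constant.*

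*Proof.* Consider a cell, or the union of two adjacent cells. Each edge of this box lies in a $2\times2\times2$ sub-box, and hence in a $3\times2$ grid formed by two faces of that sub-box. By (F1), the robots at its ends can be exchanged in $O(1)$ steps, with all others restored. Sorting along a spanning tree therefore realizes any permutation of the box in $O(K^2)$ steps. Disjoint boxes can be handled in parallel.

Split the local permutation into rounds. In each round, $\varphi$ consists of fixed cells, transpositions of adjacent cells, and disjoint cycles of the skeleton grid. A transposition is executed within the union of its two cells.

For a longer cycle, choose an edge of $G$ from each cell to the next. Within each cell, join the entry vertex to the exit vertex by a simple path, which may be a single vertex. These edges and paths form a simple cycle of $G$. Move each designated robot to the exit vertex of its cell, and rotate the cycle once. Exactly the designated robots change cells.

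Each round takes $O(K^2)$ steps. After the $K$ rounds, a permutation within each cell completes the task. ∎

With $b=3$, Lemma 9 also confirms the observation in [1] that $d_g=1$ needs only an absolute constant number of steps.

**Lemma 10 (Executing Paths).** *Suppose that $b=\lceil\log C\rceil\le k$. Then every instance $p$ with $d_g(p)\le d$ has $T(p)=O(DK^4)$.*

*Proof.* Split $p$ into rounds and consider one of them. Its permutation $\varphi$ has distance gap at most $d$ on the skeleton grid. Apply Lemma 8 there. For each cell $Q$ with $\varphi(Q)\ne Q$, we obtain a path
$$Q=Q_0,\ Q_1,\ \dots,\ Q_{t_Q}=\varphi(Q),\qquad 1\le t_Q<D.$$
Each cell lies on at most $C\le2^b$ of these paths. We can therefore choose vertices $v_{Q,i}\in Q_i$, for $0\le i<t_Q$, that are distinct over all pairs $(Q,i)$. We choose $v_{Q,0}$ to be the current position of the designated robot in $Q$. Set $v_{Q,t_Q}=v_{\varphi(Q),0}$.

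For $i=1,2,\dots$ in turn, exchange the occupants of $v_{Q,i-1}$ and $v_{Q,i}$, simultaneously for all $Q$ with $i<t_Q$. Each of these stages is a local permutation. Afterwards, the designated robot from $Q$ is at $v_{Q,t_Q-1}$. For $1\le i<t_Q$, the original occupant of $v_{Q,i}$ is at $v_{Q,i-1}$.

Now move the occupant of $v_{Q,i}$ to $v_{Q,i+1}$, for all $Q$ and all $0\le i<t_Q$. This is one more local permutation. It brings each designated robot to $\varphi(Q)$ and returns every other robot to its position at the start of the round.

A round thus uses at most $D$ local permutations, and takes $O(DK^3)$ steps by Lemma 9. There are $K$ rounds, followed by a permutation within each cell. ∎

*Proof of Theorem 5.* We may assume that $d$ is an integer. Choose $\lambda$ so that $\log\lambda=\sqrt{(\log k)/d}$. Then $n=O(\sqrt{d\log k})$, and
$$\log C=O\bigl(n+d\log\lambda+d\log(n+1)\bigr)=O\bigl(\sqrt{d\log k}+d\log\log k\bigr).$$
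Since $d\le\sqrt{\log k}$, this is $O(\sqrt{d\log k})$. In particular, $b=\lceil\log C\rceil\le k$ for all sufficiently large $k$. We have $D\le C$ and $K=3^b\le3C^2$, so Lemma 10 gives
$$T(p)=O(C^9)=2^{O(\sqrt{d\log k})}. \qquad ∎$$

## 6 Discussion

We close with the limits of these results.

*The rate of growth.* For $d_g=2$, the worst-case makespan lies between $(2-o(1))\log\log k$ and $2^{O(\sqrt{\log k})}$. It is unbounded and grows more slowly than every power of $k$, but we have not determined its order. In the lower bound, each level adds a detour and roughly squares the dimension. In the upper bound, each level doubles the walk length and accounts for only a factor $\lambda$ in the dimension. Closing the gap requires reconciling these two recursions.

*Large distance gaps.* Theorem 3 is uniform in $d_g$, whereas Theorem 5 is not. We do not know whether stretch $k^{o(1)}$ is achievable for all distance gaps.

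*Stretch and approximation.* Our lower bounds compare the optimal makespan with $d_g$. They show that the constant in the $O(d_g)$ guarantee must grow with $k$, for PaF and for every other algorithm. They make no claim about the hardness of approximating the optimum itself.
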